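\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
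\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nagd}{\texttt{NoisyAGD}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{More Noise, Less Privacy:\\ A Threshold for Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On strongly convex losses, the last iterate of noisy gradient descent stays private however long the algorithm runs, and its privacy loss is known exactly. The proof relies on contraction, which accelerated methods lack. This paper determines when Nesterov's method has convergent privacy on smooth, strongly convex losses with Lipschitz Hessians. The answer depends on the noise level $\sigma$ and the dimension $d$ through $\sigma\sqrt d$. \emph{Below} a threshold, the privacy loss converges at the accelerated rate. We identify its exact small-noise constant in Gaussian differential privacy, and for generalized linear models we remove all dependence on $d$. \emph{Above} the threshold, for large condition numbers, amplification by iteration fails: the last iterate leaks at the rate of the composition theorem for $d^{\Omega(1)}$ steps, even if the run starts within one noise step of the minimizer and the data enter the loss linearly. The two regimes are separated by a factor that depends only on the condition number. In particular, worst-case privacy is not monotone in the noise. Multiplying $\sigma$ by a constant can turn an almost perfectly private algorithm into one that reveals a record with probability close to one.
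\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Private models are usually trained by adding Gaussian noise to gradients, and usually only the final model is published. The composition theorem charges for every gradient regardless. With $n$ records, gradient sensitivity $L$ and noise level $\sigma$, it certifies Gaussian differential privacy (GDP) with parameter $\sqrt t\,L/(n\sigma)$ after $t$ steps~\cite{drs22}.

For gradient descent on strongly convex losses this is far too pessimistic. Building on privacy amplification by iteration~\cite{fmtt18}, the works~\cite{cys21,ys22,at22} showed that the privacy loss of the last iterate stays bounded as $t\to\infty$. Bok, Su and Altschuler~\cite{bsa24} then computed it exactly by shifted interpolation. If a gradient step contracts distances by a factor $c<1$, their GDP parameter tends to $\sqrt{(1+c)/(1-c)}\,L/(n\sigma)$.

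These arguments use the fact that a gradient step brings any two points closer together, and they do not reach accelerated methods. Nesterov's method optimizes a loss of condition number $\kappa$ in about $\sqrt\kappa$ steps rather than $\kappa$. But on smooth convex losses two nearby runs can separate exponentially fast~\cite{ak21}. Privacy analyses of accelerated methods, such as~\cite{kbgy22}, therefore use composition, and their bounds diverge with $t$.

It is not clear which behavior to expect. The instability in~\cite{ak21} takes place on the way to the minimizer, and its authors observe that strong convexity eventually washes it out. Known persistent failures of momentum arise from a failure to optimize, as with cycles of the heavy ball method~\cite{lrp16,gtd23} and divergence under minibatching~\cite{ar20}. The hard instance for last-iterate privacy in~\cite{ann24} is non-convex. On the other hand, a noisy run never settles at the minimizer, so the instability may have room to act forever.

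Does accelerated gradient descent have convergent privacy, and if so, with what constant?

\subsection{Contribution}\label{ssec:cont}

We answer this question for Nesterov's method with its textbook parameters and isotropic Gaussian noise. The losses are $m$-strongly convex and $M$-smooth with $H$-Lipschitz Hessians, and $\kappa=M/m$. There is a threshold at
\[
\sigma\sqrt d\;\asymp_\kappa\; M^2/H ,
\]
and it is the \emph{low}-noise side on which amplification holds.

\paragraph*{Below the threshold.} The privacy loss converges within $\widetilde O(\sqrt\kappa)$ steps (Theorem~\ref{thm:upper}). For small noise the limiting GDP parameter is, up to an exponentially small additive error in the tradeoff curve,
\[
(1+o(1))\,\sqrt{\frac{(1+\rho)^3}{(1-\rho)(1+\rho^2)}}\;\frac{L}{n\sigma},\qquad \rho=1-\frac1{\sqrt\kappa},
\]
and this constant is optimal. Thus Nesterov's method attains the accuracy of noisy gradient descent at the same privacy level with about $\sqrt\kappa$ times fewer gradients, and it can be run indefinitely. For generalized linear models such as logistic regression, this holds with no dependence on $d$ (Theorem~\ref{thm:glm}). We know of no published convergent privacy bound for Nesterov's method beyond quadratics.

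\paragraph*{Above the threshold.} If $\kappa$ exceeds an absolute constant, there is a loss for which any nontrivial privacy at time $t\le d^{1/15}$ requires $\sigma\gtrsim_\kappa L\sqrt t/n$ (Theorem~\ref{thm:lower}). This is the requirement of the composition theorem. The run starts within one noise step of the minimizer, and the two datasets differ by a linear function. The noiseless method converges on this loss at the accelerated rate, so the leak is created by the noise.

\paragraph*{Non-monotonicity.} Together, the two results show that increasing $\sigma$ can destroy privacy (Corollary~\ref{cor:mono}). This is a statement about the true worst case over a fixed class of strongly convex losses. Guarantees proved by composition or by contraction always survive extra noise, because one can condition on it. The last-iterate guarantees of accelerated methods need not.

\subsection{Techniques}\label{ssec:tech}

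The upper bound uses an auxiliary process with shifted noise, as in~\cite{bsa24}. We replace global contraction by convergence to a region where the loss is nearly quadratic, which is Polyak's classical view of momentum~\cite{pol64}. The shift then has two parts. A deterministic part solves the quadratic problem at minimum cost, and a small adaptive part cancels the nonlinearity. Steering two processes along a prescribed difference is familiar from shift Harnack inequalities~\cite{wan14,ac24}. We never need the iterate to be close to a Gaussian, which is why the argument works for $d$ nearly as large as $n^2$.

The lower bound couples two coordinates of the loss, the \emph{rotor}, to the remaining coordinates, the \emph{bath}. The bath relaxes quickly, and its stationary dynamics are not time-reversible. We show that, as a result, the average force of the bath on the rotor is not a gradient: it exerts a small torque. Acceleration makes friction weak, so this torque keeps the rotor circling the minimizer. The angle of the rotor has no restoring force. A single record changes the angular velocity slightly, and the angle adds up this change over the whole run.

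Several ideas here come from physics and probability: noise-induced oscillation in mean-field systems~\cite{sch85}, non-conservative forces exerted by nonequilibrium media~\cite{bmn15}, rotation caused by non-reciprocal interactions~\cite{fhlv21}, and phase reduction~\cite{kur84}. Our task is to realize them inside one strongly convex function under isotropic noise, with estimates that are uniform in the dimension.

\subsection{Outline}

\S\ref{sec:prelim} fixes the setting. \S\ref{sec:tech} gives a meta-theorem for linear first-order methods. \S\ref{sec:bounds} states the upper and lower bounds, \S\ref{sec:mono} derives non-monotonicity, and \S\ref{sec:disc} lists open questions. The proofs of the upper and lower bounds are in \S\ref{app:upper} and \S\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}$ for the operator norm of a matrix or multilinear map. The letters $c,C$ denote positive absolute constants unless stated otherwise.

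\subsection{Differential privacy}

The tradeoff function of two random variables is $T(X,X')(\alpha)=\inf\{1-\E\phi(X'):\E\phi(X)\le\alpha,\ 0\le\phi\le1\}$. Let $G(\mu)(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ be the tradeoff function of $\cN(0,1)$ and $\cN(\mu,1)$, extended by zero to $\alpha>1$. Two datasets are adjacent if they differ in one record.

\begin{definition}[Approximate GDP]
An algorithm is \emph{$(\mu,\delta)$-GDP} if its outputs $X,X'$ on any adjacent datasets satisfy $T(X,X')(\alpha)\ge G(\mu)(\alpha+\delta)$ for all $\alpha$. The case $\delta=0$ is $\mu$-GDP~\cite{drs22}.
\end{definition}

A $(\mu,\delta)$-GDP algorithm has every $(\epsilon,\delta')$-DP guarantee of a $\mu$-GDP algorithm, with $\delta'$ increased by $\delta$. In particular $\TV(X,X')\le\mu+\delta$. We use adaptive composition in the following form.

\begin{lemma}[Adaptive shifts]\label{lem:shift}
Let $Z_0,\dots,Z_{t-1}$ be i.i.d.\ $\cN(0,\sigma^2I)$. Let $a_k$ be a function of $Z_0,\dots,Z_{k-1}$ with $|a_k|\le\alpha_k$, where the $\alpha_k$ are deterministic. Then for every map $\Psi$,
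\[
T(\Psi(Z+a),\Psi(Z))\ge G\Big(\sigma^{-1}\big(\textstyle\sum_k\alpha_k^2\big)^{1/2}\Big).
\]
\end{lemma}
\begin{proof}
By induction, $a_k$ is a function of $(Z_j+a_j)_{j<k}$. So this is an adaptive composition of Gaussian mechanisms with parameters $\alpha_k/\sigma$, followed by post-processing. The squares of GDP parameters add under composition~\cite{drs22}.
\end{proof}

\subsection{Private optimization algorithms}

A dataset defines $F=\frac1n\sum_{i=1}^nf_i$ on $\R^d$, and an adjacent dataset defines $F'$. We call the problem \emph{admissible} if all losses $f,g$ in the family satisfy
\[
mI\preceq\nabla^2f\preceq MI,\qquad \norm{\nabla^2f(x)-\nabla^2f(y)}\le H|x-y|,\qquad |\nabla f(x)-\nabla g(x)|\le L,
\]
and the initialization $x_0$ is within distance $R$ of the minimizers of $F$ and $F'$. Noisy accelerated gradient descent (\nagd) starts from $X_0=X_{-1}=x_0$ and iterates
\begin{equation}\label{eq:agd}
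Y_k=X_k+\beta(X_k-X_{k-1}),\qquad X_{k+1}=Y_k-\frac1M\big(\nabla F(Y_k)+Z_k\big),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
with independent $Z_k\sim\cN(0,\sigma^2I_d)$. It releases only $X_t$.

\subsection{Convex optimization}

Let $x^*$ minimize $F$, let $V_k=X_{k-1}+\sqrt\kappa(X_k-X_{k-1})$, and define
\[
\cE_k=F(X_k)-F(x^*)+\tfrac m2|V_k-x^*|^2 .
\]
From any state, a noiseless step of~\eqref{eq:agd} multiplies this potential by at most $1-1/\sqrt\kappa$; see~\cite[\S5]{bg19}. Since $Y_k$ is a convex combination of $X_k$ and $V_k$, all three points are within $\sqrt{2\cE_k/m}$ of $x^*$. The next lemma accounts for the noise; its proof is in \S\ref{app:conf}.

\begin{lemma}[Confinement]\label{lem:conf}
Let $q=1/\sqrt\kappa$ and $r_0=\sigma\sqrt d/(m\kappa^{1/4})$.
\begin{itemize}
\item[(a)] For arbitrary vectors $Z_k$, we have $\sqrt{\cE_{k+1}}\le(1-q/2)\sqrt{\cE_k}+|Z_k|/\sqrt M$.
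\item[(b)] For Gaussian $Z_k$ and $r\ge r_0$, we have $\bP\big(\cE_k>(1-q/2)^k\cE_0+5mr^2\big)\le\exp(-dr^2/(8r_0^2))$.
\end{itemize}
\end{lemma}

We call $r_0$ the \emph{noise radius}.

\section{Shifted interpolation without contraction}\label{sec:tech}

This section uses neither convexity nor the particular form of~\eqref{eq:agd}. Consider any linear method with state $\bx_k$, query point $Y_k$ and output $X_k$:
\begin{equation}\label{eq:linear}
\bx_{k+1}=\cA\bx_k-\cB\big(\nabla F(Y_k)+Z_k\big),\qquad Y_k=\cC\bx_k,\qquad X_k=\cD\bx_k,
\end{equation}
where $\norm\cB\le\eta$ and $\cD\cB=\eta I$. For \nagd, take $\bx_k=(X_k,X_{k-1})$ and $\eta=1/M$. Primes denote the run on $F'$ with the same noise.

\subsection{Divergent bounds, via composition}

Let $\widetilde\bx_k$ be the run on $F'$ with noise $Z_k+a_k$. If the shifts $a_k$ force $\widetilde X_t=X_t$, then Lemma~\ref{lem:shift} bounds $T(X_t,X_t')$. The choice $a_k=\nabla F(Y_k)-\nabla F'(Y_k)$ keeps the two runs equal at all times. It gives the composition bound
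\begin{equation}\label{eq:comp}
\mu=\frac{L}{n\sigma}\sqrt t .
\end{equation}
To do better, we must let the runs separate and still control their distance.

\subsection{Convergent bounds, via a quadratic model}

Suppose first that the two gradients are $Ax$ and $Ax+h$. Put $\cA_A=\cA-\cB A\cC$ and $W_j=\cD\cA_A^{j-1}\cB$. After $\ell$ steps the two outputs are Gaussians with the same covariance. Their tradeoff function is $G(\nu/\sigma)$, where
\begin{equation}\label{eq:nu}
\nu=\Big|\Sigma^{-1/2}\sum_{j=1}^\ell W_jh\Big|,\qquad \Sigma=\sum_{j=1}^\ell W_jW_j^\top .
\end{equation}
The meta-theorem transfers this value to any loss that is close to the model in the region where the runs end.

\begin{theorem}[Meta-theorem]\label{thm:meta}
Fix a matrix $A$, a vector $h$, a set $\cK\subset\R^d$, and integers $\ell,\ell'\ge1$ with $k_0=t-\ell-\ell'\ge0$. Let $B,\tau>1$, $\theta,s_1\ge0$ and $\bar s\ge|h|+s_1$, and put $z=\eta B(4\tau\bar s+\sqrt\tau\,\nu)$. Assume the following.
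\begin{itemize}
\item[(i)] For all $j\ge0$, both $\norm{\cC\cA_A^j}$ and $\norm{\cD\cA_A^j}$ are at most $B(1-1/\tau)^j$.
\item[(ii)] We have $2\theta\eta B\tau\le1$, and all $y,\tilde y$ within distance $z$ of $\cK$ satisfy
\[
|\nabla F'(\tilde y)-\nabla F(y)-A(\tilde y-y)-h|\le\theta|\tilde y-y|+s_1 .
\]
\item[(iii)] With probability at least $1-\delta$, we have $Y_k,Y_k'\in\cK$ for $k_0\le k<t$, and $(1-\frac1{2\tau})^{\ell'}|\bx_{k_0}-\bx'_{k_0}|\le\eta\tau\bar s$.
\end{itemize}
Then $T(X_t,X_t')(\alpha)\ge G(\mu)(\alpha+\delta)$ for all $\alpha$, where
\[
\sigma\mu=\nu+\sqrt\ell\,(\theta z+s_1)+\frac z\eta\Big(1-\frac1\tau\Big)^{\ell}.
\]
\end{theorem}

Only the last $\ell+\ell'$ steps appear in the hypotheses. This is why neither $\mu$ nor $\delta$ will grow with $t$. The proof is in \S\ref{app:meta}.

\section{Privacy of noisy accelerated gradient descent}\label{sec:bounds}

\subsection{Below the threshold}

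With $\rho=1-1/\sqrt\kappa$, define
\[
\Lambda=\frac{(1+\rho)^3}{(1-\rho)(1+\rho^2)}\in[\sqrt\kappa,\,4\sqrt\kappa].
\]

\begin{theorem}\label{thm:upper}
Consider an admissible problem. Let $r\ge\max\{r_0,L/(nm)\}$ and $\eps\in(0,1]$ satisfy
\begin{equation}\label{eq:small}
Hr\le c\,\eps m,\qquad \min\{1,Mr/L\}\le\eps .
\end{equation}
Then for all $t\ge t_0:=C\sqrt\kappa\log\frac{2Mn(R+r)}{\eps L}$, \nagd\ is $(\mu,\delta)$-GDP with
\[
\mu=\Big(1+C\eps\sqrt{\log(2\kappa/\eps)}\Big)\sqrt\Lambda\,\frac L{n\sigma},\qquad \delta=2t_0\exp\Big(-\frac{dr^2}{8r_0^2}\Big).
\]
The constant $\Lambda$ is optimal: there are quadratic losses with $T(X_t,X'_t)\to G(\sqrt\Lambda\,L/(n\sigma))$ as $t\to\infty$.
\end{theorem}

For $\eps=1$ the second condition in~\eqref{eq:small} is void. Taking $r=cm/H$, and using~\eqref{eq:comp} before time $t_0$, we obtain a privacy bound that is uniform over all $t$ whenever
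\begin{equation}\label{eq:threshold}
\sigma\sqrt d\le c\,\kappa^{1/4}m^2/H\qquad\text{and}\qquad n\ge LH/(cm^2).
\end{equation}

\begin{remark}[Calibration]
For a target $\mu\le1$, set $\sigma=\sqrt\Lambda L/(n\mu)$. Then $r_0\le2L\sqrt d/(mn\mu)$. Lemma~\ref{lem:conf} gives excess risk $O(dL^2/(mn^2\mu^2))$, which is the usual rate for private strongly convex optimization~\cite{bst14}. Up to logarithmic factors, the constant $\Lambda$ is attained once $n\gg(\kappa+LH/m^2)\sqrt d/\mu$.
\end{remark}

For generalized linear models the dimension disappears.

\begin{theorem}\label{thm:glm}
Let $f_i(x)=\ell_i(\ip{p_i}x)+\frac m2|x|^2$, where $|p_i|\le1$, $|\ell_i'|\le L/2$, $0\le\ell_i''\le M-m$ and $|\ell_i'''|\le H$. Then the privacy guarantee of Theorem~\ref{thm:upper} holds in every dimension, with $r_0$ replaced by $r_1=C\kappa^{3/4}\sigma\sqrt{\log(2n)}/m$ and with $\delta=2t_0(2n)^{-r^2/r_1^2}$.
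\end{theorem}

\subsection{Above the threshold}

An upper bound on the noise is an unusual hypothesis for a privacy theorem. The next result shows that it is necessary. The first condition in~\eqref{eq:threshold} has the correct dependence on $d$ and $H$, and the assumption on the Hessian cannot be dropped.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0$, and for each $\kappa\ge\kappa_0$ a constant $C_\kappa$, with the following property. Suppose that
\[
\sigma\sqrt d\ge C_\kappa M^2/H .
\]
Then for all $n$ and $L$ there are admissible adjacent datasets, with $F'-F$ linear and $|x_0-x^*|\le\sigma\sqrt d/M$, on which \nagd\ satisfies
\[
\TV(X_t,X_t')\ge1-\frac{C_\kappa}{t}\max\Big\{1,\frac{n^2\sigma^2}{L^2}\Big\}\qquad\text{for all }1\le t\le d^{1/15}.
\]
\end{theorem}

So within this range of $t$, once both $t$ and the composition parameter~\eqref{eq:comp} are large, the last iterate identifies the dataset. Noisy gradient descent, run on the same losses with the same noise and step size, is $\sqrt{2\kappa}\,L/(n\sigma)$-GDP for all $t$ by~\cite{bsa24}.

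Here is the calculation behind the proof. Set $M=1$, identify the plane of the rotor with $\bC$, and let $\gamma=1-\beta\approx2/\sqrt\kappa$. If the rotor is coupled to the bath with strength $a$, its motion is approximately
\[
\ddot u+\gamma\dot u+(\lambda-a^2\chi)u=0,
\]
where $\chi\in\bC$ is the mean response of the bath. A bath in thermal equilibrium would have $\im\chi=0$, and we construct one with $\im\chi>0$. The circle $u=e^{\ii\omega t}$ is a solution if $\omega^2=\lambda-a^2\re\chi$ and $\gamma\omega=a^2\im\chi$. Convexity requires $\lambda\ge Ca^2$, which holds if $\omega$ is a large multiple of $\gamma$. The bath must also be much faster than the rotor, which requires $\omega\ll1$. Both conditions can be met when $\gamma$ is small, that is, when the method is accelerated and $\kappa$ is large.

\section{Non-monotonicity in the noise}\label{sec:mono}

\begin{corollary}\label{cor:mono}
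Fix $m,M,H,L>0$ with $M/m\ge\kappa_0$. There are constants $R$ and $c_1<c_2$ such that the following holds for every $\epsilon>0$ and all large $d$, with $t_*=\lfloor d^{1/15}\rfloor$ and $n=\lceil\sqrt d\,t_*^{1/4}\rceil$.
\begin{itemize}
\item[(a)] With noise $\sigma=c_1/\sqrt d$, all admissible adjacent datasets satisfy $\TV(X_t,X_t')\le\epsilon$ for all $t$.
\item[(b)] With noise $\sigma=c_2/\sqrt d$, some admissible adjacent datasets satisfy $\TV(X_{t_*},X'_{t_*})\ge1-\epsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $c_1=c\kappa^{1/4}m^2/H$, $c_2=C_\kappa M^2/H$ and $R=c_2/M+L/m$. At both noise levels, $L/(n\sigma)=\Theta(t_*^{-1/4})$.

For (a), apply Theorem~\ref{thm:upper} with $\eps=1$ and $r=r_0$. Then $t_0=O(\log d)$, $\mu=O(t_*^{-1/4})$ and $\delta=2t_0e^{-d/8}$. Before time $t_0$, the parameter~\eqref{eq:comp} is $O(t_*^{-1/4}\sqrt{\log d})$. All of these privacy parameters tend to zero. For (b), Theorem~\ref{thm:lower} gives $\TV\ge1-O(t_*^{-1/2})$.
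\end{proof}

The constants $c_1,c_2$ do not depend on $L$, and hence neither does the noise radius. The minimizers of different datasets can be $L/m$ apart. So for large $L$, the algorithm is accurate at both noise levels.

\section{Discussion}\label{sec:disc}

The threshold is located only up to a factor depending on $\kappa$. Our constants $\kappa_0$ and $C_\kappa$ are very large, and the hard loss is artificial. It would be useful to know the smallest condition number at which noise can sustain an oscillation, and whether a natural model exhibits one.

Theorem~\ref{thm:lower} covers $t\le d^{1/15}$. We have not optimized this exponent, and we do not know how the worst-case privacy loss above the threshold behaves as $t\to\infty$ with $d$ fixed.

Finally, our results concern full batches. Theorem~\ref{thm:meta} applies to other linear methods, and to non-convex losses, whenever confinement near a nondegenerate minimizer can be proved. An extension to minibatches would require a quadratic model whose Hessian changes from step to step.

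\appendix

\section{Deferred proofs for the upper bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

By scaling, assume $M=1$ and $x^*=0$. Let $X^\circ,V^\circ,\cE^\circ$ be the result of a noiseless step from time $k$, so that $\cE^\circ\le(1-q)\cE_k$. The noisy step gives $X^\circ-Z_k$ and $V^\circ-\sqrt\kappa Z_k$. By smoothness,
\[
\cE_{k+1}\le\cE^\circ-\ip b{Z_k}+|Z_k|^2,\qquad b=\nabla F(X^\circ)+\sqrt m\,V^\circ,\qquad |b|^2\le4\cE^\circ .
\]
The right side is at most $(\sqrt{\cE^\circ}+|Z_k|)^2$, which proves (a).

For (b), let $\alpha=q/(8\sigma^2)$. A Gaussian integral gives $\E\exp(\alpha|Z_k|^2-\alpha\ip b{Z_k})\le\exp(2\alpha\sigma^2d+\alpha^2\sigma^2|b|^2)$. Since $(1+q/2)(1-q)\le1-q/2$, Jensen's inequality yields
\[
\log\E e^{\alpha\cE_{k+1}}\le2\alpha\sigma^2d+(1-q/2)\log\E e^{\alpha\cE_k}.
\]
Hence $\log\E e^{\alpha\cE_k}\le\alpha\big((1-q/2)^k\cE_0+4\sigma^2d/q\big)$. Now use $\sigma^2d/q=mr_0^2$ and Markov's inequality. \qed

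\subsection{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

Let $\widetilde\bx_k$ be the run on $F'$ with noise $Z_k+a_k$. Put $\be_k=\widetilde\bx_k-\bx_k$ and $E_k=\nabla F'(\widetilde Y_k)-\nabla F(Y_k)-A(\widetilde Y_k-Y_k)-h$. Then
\begin{equation}\label{eq:diff}
\be_{k+1}=\cA_A\be_k-\cB(h+E_k+a_k).
\end{equation}
Define the deterministic vectors $\bar a_{t-j}=-W_j^\top\Sigma^{-1}\sum_{i\le\ell}W_ih$ for $1\le j\le\ell$. They satisfy
\begin{equation}\label{eq:abar}
\sum_{j=1}^\ell W_j(h+\bar a_{t-j})=0,\qquad\sum_{j=1}^\ell|\bar a_{t-j}|^2=\nu^2 .
\end{equation}
Set $a_k=0$ for $k<t-\ell$. For $t-\ell\le k<t$, let $a_k$ be the projection of
\[
\bar a_k-E_k+\mathbf 1_{\{k=t-1\}}\,\eta^{-1}\cD\cA_A^\ell\be_{t-\ell}
\]
onto the centered ball of radius $\alpha_k=|\bar a_k|+\theta z+s_1+\mathbf 1_{\{k=t-1\}}\eta^{-1}z(1-1/\tau)^\ell$. Each $a_k$ depends only on earlier noise. Lemma~\ref{lem:shift} and the triangle inequality give $T(\widetilde X_t,X_t')\ge G(\mu)$. It remains to show that $\widetilde X_t=X_t$ on the event in (iii), since then every test of level $\alpha$ for $X_t$ has level $\alpha+\delta$ for $\widetilde X_t$.

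Consider the seminorm
\[
N(\be)=\sup_{j\ge0}\,(1-1/\tau)^{-j}\max\{|\cC\cA_A^j\be|,|\cD\cA_A^j\be|\}.
\]
It satisfies $|\cC\be|\le N(\be)\le B|\be|$ and $N(\cA_A\be)\le(1-1/\tau)N(\be)$. For $k_0\le k<t-\ell$ we have $\widetilde Y_k=Y'_k\in\cK$, so~\eqref{eq:diff} and (ii) give
\[
N(\be_{k+1})\le\Big(1-\frac1{2\tau}\Big)N(\be_k)+\eta B\bar s .
\]
By (iii), $N(\be_{t-\ell})\le3\eta B\tau\bar s$.

Now let $t-\ell\le k<t$, and suppose that no projection was active before time $k$. Since time $t-\ell$, the forcing in~\eqref{eq:diff} has been $h+\bar a_j$. By Cauchy--Schwarz,
\[
N(\be_k)\le3\eta B\tau\bar s+\eta B\tau|h|+\eta B\sqrt\tau\,\nu\le z .
\]
So (ii) applies and gives $|E_k|\le\theta z+s_1$. Also $|\cD\cA_A^\ell\be_{t-\ell}|\le z(1-1/\tau)^\ell$. Thus the projection is inactive at time $k$ as well. Finally,~\eqref{eq:diff},~\eqref{eq:abar} and $W_1=\eta I$ give $\cD\be_t=0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

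Let $s=L/n$, $A=\nabla^2F(x^*)$ and $h=\nabla F'(x^*)$. Then $|h|\le s$, and the minimizers of $F$ and $F'$ are within distance $s/m\le r$.

\paragraph*{The quadratic model.} Fix an eigenvalue $\lambda\in[m,M]$ of $A$ and write $b=1-\lambda/M$. On the corresponding eigenspace, $\cA_A$ acts as
\[
\begin{pmatrix}(1+\beta)b&-\beta b\\1&0\end{pmatrix}.
\]
Since $b\le1-1/\kappa=4\beta/(1+\beta)^2$, both eigenvalues of this matrix have modulus $\sqrt{\beta b}\le\rho$. Its Schur form gives $\norm{\cA_A^j}\le\rho^j+3j\rho^{j-1}$ for $j\ge1$. Hence (i) holds with $\tau=2\sqrt\kappa$ and $B=C\sqrt\kappa$. In particular $\eta B\tau\le C/m$.

On the same eigenspace, $W_j$ is a scalar $w_j$, with $w_1=\eta$ and $\sum_{j\ge1}w_j=1/\lambda\ge\eta$. The variance formula for a second-order autoregression (see, e.g.,~\cite{mrj19}) gives
\[
\frac{(\sum_jw_j)^2}{\sum_jw_j^2}=\frac{1-\beta b}{1-b}\cdot\frac{1+(1+2\beta)b}{1+\beta b}.
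\]
Both factors increase with $b$, so the maximum is at $\lambda=m$. There $\beta b=\rho^2$ and $(1+\beta)b=2\rho$, and the value is $\Lambda$. The losses $\frac m2|x|^2$ and $\frac m2|x|^2+Lx_1$ therefore prove the optimality claim.

Choose $\ell=\lceil C\sqrt\kappa\log(2\kappa/\eps)\rceil$ so that $B\tau(1-1/\tau)^\ell\le\eps$. Then $\sum_{j>\ell}|w_j|\le\eps\eta$, and so $\nu\le(1+\eps)^2\sqrt\Lambda\,s$. With $\bar s=3s$ we obtain $z\le C\eta B\tau s\le Cs/m\le Cr$.

\paragraph*{Confinement.} Let $\cK$ be the ball of radius $Cr$ about $x^*$, and let $\ell'=\lceil C\sqrt\kappa\log(2Mr/s)\rceil$. We have $\cE_0\le MR^2$ and $Mr/s\ge\kappa$. So for $t\ge t_0$ we have $\ell+\ell'+1\le t_0$ and $(1-q/2)^{k_0-1}\cE_0\le mr^2$. Apply Lemma~\ref{lem:conf}(b) to both runs at the times $k_0-1,\dots,t-1$. With probability at least $1-\delta$, all their iterates and query points at these times lie in $\cK$. This gives (iii).

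\paragraph*{Approximate linearity.} Within distance $z$ of $\cK$ we have $\norm{\nabla^2F-A}\le CHr$. The function $\nabla F'-\nabla F$ is bounded by $s$ and is $(M/n)$-Lipschitz. Hence (ii) holds with $\theta=CHr$ and $s_1=\min\{2s,CMr/n\}\le C\eps s$, provided that $c$ in~\eqref{eq:small} is small enough. Moreover $\theta z\le C\eps s$. Theorem~\ref{thm:meta} now gives
\[
\sigma\mu\le(1+\eps)^2\sqrt\Lambda\,s+C\eps\sqrt\ell\,s .
\]
Since $\ell\le C\Lambda\log(2\kappa/\eps)$, this is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}

Let $|x|_*=\max_i|\ip{p_i}x|$, where the maximum is over the at most $n+1$ feature vectors of the two datasets. Take $\cK=\{x:|x-x^*|_*\le Cr\}$. The preceding proofs of (i) and (ii) are unchanged, because $\nabla^2F$ and $\nabla F'-\nabla F$ are Lipschitz with respect to $|\cdot|_*$, with constants $H$ and $2M/n$.

For (iii), let $\widehat X_k,\widehat Y_k$ be the run of~\eqref{eq:agd} on $\frac m2|x|^2$ from the origin, with the same noise. Then $X_k-\widehat X_k$ is a run of~\eqref{eq:agd} on $F$ in which $Z_k$ is replaced by
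\[
\nabla F(Y_k)-m\widehat Y_k-\nabla F(Y_k-\widehat Y_k).
\]
This vector has norm at most $M|\widehat Y_k|_*$. By Lemma~\ref{lem:conf}(a), the potential of this run satisfies
\[
\sqrt{\cE_k}\le(1-q/2)^k\sqrt{\cE_0}+2\kappa\sqrt m\,I_k,\qquad I_k=\frac q2\sum_{j<k}(1-q/2)^{k-1-j}|\widehat Y_j|_* .
\]
By (i) for the matrix $mI$, each $\ip{p_i}{\widehat Y_j}$ is a centered Gaussian with standard deviation at most $v=\sigma\eta B\sqrt\tau\le C\sigma\kappa^{3/4}/M$. Jensen's inequality gives $\E\exp(I_k^2/(4v^2))\le\sqrt2(n+1)$. Therefore $\bP(\kappa I_k>r)\le(2n)^{-r^2/r_1^2}$ for $r\ge r_1$.

The same holds for $F'$. So with probability at least $1-\delta$, after subtracting $\widehat X_k$ and $\widehat Y_k$, both runs are within Euclidean distance $Cr$ of $x^*$ throughout the window. By the Gaussian tail bound, we may include in this event that $|\widehat Y_k|_*\le r$ throughout the window. Then $Y_k,Y_k'\in\cK$ and $|\bx_{k_0}-\bx'_{k_0}|\le Cr$, which gives (iii). \qed

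\section{Deferred proof of the lower bound}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. Its notation is independent of \S\ref{sec:tech} and \S\ref{app:upper}. Let $N=\lfloor d/3\rfloor-1$. We use $3N+3$ real coordinates and give any remaining ones a separate quadratic loss. The theorem is vacuous for $t\le C_\kappa$. So we may assume that $t$ exceeds any given constant depending on $\kappa$, and that $N\ge t^{14}$.

All records of the first dataset have the loss
\[
F(x)=\frac{\sigma^2N}M\,f\Big(\frac{Mx}{\sigma\sqrt N}\Big).
\]
In the second dataset, one record has the additional term $\min\{L,n\sigma\}\ip\be x$, for a unit vector $\be$. In the rescaled variable, \nagd\ runs on $f$ with step size $1$ and noise $Z_k\sim\cN(0,I/N)$. The second dataset adds $s\be$ to the gradient, where
\[
s=\min\{L/(n\sigma),1\}/\sqrt N .
\]
We need $\kappa^{-1}I\preceq\nabla^2f\preceq I$, $\norm{\nabla^3f}\le C_\kappa$, $\nabla f(0)=0$, and an initialization of norm at most $1$. All constants below are uniform in $N$ and $t$. We identify $\bC$ with $\R^2$, and all derivatives are real derivatives.

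\subsection{The bath}

Choose a symmetric $3$-tensor $\sT$ on $\R^N$ with $\norm\sT\le C$ whose entries are $\pm N^{-1/2}$ at distinct indices and $0$ otherwise. Random signs work, by the usual Kahane--Salem--Zygmund argument. Indeed, for fixed unit vectors, $\sT[x,y,w]$ is sub-Gaussian with variance proxy $6/N$, and a union bound over three $\frac14$-nets of size $9^N$ bounds the norm. Let $p(y)=\sT[y,y,\cdot]\in\R^N$. Then $\tr Dp(y)=0$ for all $y$.

The state of the bath is $z=(y,y',q)\in\R^N\times\bC^N\times\R$, and $\be$ is the direction of $q$. Fix a smooth cutoff $\varsigma$ that equals $1$ on $[0,25]$ and $0$ on $[36,\infty)$. Define
\begin{gather*}
W(z)=\tfrac13\varsigma(|z|^2)\,\sT[y,y,y]+C_1|z|^2,\\
\phi(z)=\varsigma(|z|^2)\,(1+q)\,\phi_0(z),\qquad\phi_0(z)=\sum_{j=1}^N\big(y_j-\ii\,p_j(y)\big)y_j',
\end{gather*}
where $C_1$ is chosen so that $\nabla^2W\succeq I$. For each order, the derivatives of $\phi$ and of $\nabla^2W$ are bounded uniformly in $N$.

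Given inputs $\theta_k\in\bC$ with $|\theta_k|\le\theta_*$, the bath starts from $x_0=x_{-1}=0$ and evolves by
\begin{equation}\label{eq:bath}
z_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=\eps\nabla W(z_k)+\nabla\re(\overline{\theta_k}\phi)(z_k)-s\be-Z_k .
\end{equation}
This is \nagd\ on $\frac12|z|^2-\eps W-\re(\overline{\theta_k}\phi)+sq$. We take the absolute constants $\eps$ and then $\theta_*$ so small that
\begin{equation}\label{eq:bathhess}
\tfrac\eps2I\preceq\nabla^2\big(\eps W+\re(\bar\theta\phi)\big)\preceq\tfrac1{16}I\qquad\text{for }|\theta|\le\theta_* .
\end{equation}

\begin{lemma}[Fading memory]\label{lem:memory}
Regard $z_k$ and $\phi(z_k)$ as functions of the variables $(\theta_l,Z_l)$ at times $l<k$, and of the initial state, which is assigned time $0$. Every partial derivative of order $1$, $2$ or $3$ has norm at most $C2^{-(k-l)}$, where $l$ is the earliest time involved.
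\end{lemma}
\begin{proof}
Let $D_k$ be such a derivative of $x_k$. By~\eqref{eq:bath} and~\eqref{eq:bathhess},
\[
\norm{D_{k+1}}\le\tfrac1{16}\big(2\norm{D_k}+\norm{D_{k-1}}\big)+S_k,
\]
where $S_k$ collects products of lower-order derivatives and the explicit dependence on $(\theta_k,Z_k)$. We have $S_k=0$ for $k<l$. For $k>l$, each term of $S_k$ has a lower-order factor that is differentiated at time $l$. So $S_k\le C2^{-(k-l)}$, by induction on the order. The numbers $b_k=2^{k-l}\norm{D_k}$ then satisfy $b_{k+1}\le\frac14(b_k+b_{k-1})+C$, and are bounded. The chain rule finishes the proof.
\end{proof}

Let $\sM_k(\theta,s)=\E\phi(z_k)$. Rotating $y'$ together with its noise shows that
\begin{equation}\label{eq:equiv}
\sM_k(e^{\ii\psi}\theta,s)=e^{\ii\psi}\sM_k(\theta,s)\qquad\text{for all }\psi\in\R .
\end{equation}
Thus $\sM_k(0,s)=0$, and the derivative of $\sM_k$ in $\theta_l$ at $\theta=0$ is multiplication by a complex number. Let $\chi_{k,l}$ be this number at $s=0$, and let $\tilde\chi_{k,l}$ be its derivative in $s$ there.

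By~\eqref{eq:bathhess}, the bath can also be started at time $-\infty$. Its state then has bounded moments. Call this the stationary bath, and write $\chi_{k-l},\tilde\chi_{k-l}$ for its coefficients. A derivative in $s$ is a sum of derivatives in the noise, so Lemma~\ref{lem:memory} gives
\begin{equation}\label{eq:chi}
|\chi_j|+|\tilde\chi_j|\le Cj2^{-j},\qquad|\chi_{k,l}-\chi_{k-l}|+|\tilde\chi_{k,l}-\tilde\chi_{k-l}|\le Ck2^{-k}.
\end{equation}
For $|\zeta|>1/2$, put $\chi(\zeta)=\sum_{j\ge1}\chi_j\zeta^{-j}$ and $\tilde\chi(\zeta)=\sum_{j\ge1}\tilde\chi_j\zeta^{-j}$. The next lemma says that the bath exerts a torque, and that the torque depends on the data.

\begin{lemma}[Torque]\label{lem:torque}
There are absolute constants $\eps,\nu>0$ such that $\im\chi(1)\ge\nu$ and $\im\tilde\chi(1)\le-\nu$ whenever $1-\beta$ and $1/N$ are small enough.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:bath} in $\beta$ or $\eps$ produces source terms that grow polynomially in the state, whose moments are bounded. The argument of Lemma~\ref{lem:memory} then shows that $\chi(1)$ and $\tilde\chi(1)$ are Lipschitz in $\beta$ and have bounded second derivatives in $\eps$. It therefore suffices to take $\beta=1$ and to compute their Taylor coefficients of orders $0$ and $1$ at $\eps=0$.

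Let $(R_1,R_2)=(2,-1)$. For a constant real input $\theta$, the stationary bath satisfies
\[
z_k=\xi_k-s\be+\sum_{i=1}^2R_i\,(\eps\nabla W+\theta\nabla\re\phi)(z_{k-i}),\qquad\xi_k=-\sum_{i=1}^2R_iZ_{k-i}.
\]
Here $\mathrm{Cov}(\xi_k,\xi_{k+j})=K_jI/N$, with $K_0=5$, $K_{\pm1}=-2$ and $K_j=0$ otherwise. We must compute the response $\partial_\theta\E\im\phi(z_0)$ at $\theta=0$, and its derivative in $s$.

The Taylor coefficients in question are expectations of functions of $\xi_{-4},\dots,\xi_0$ with polynomial growth. Since $|\xi_k|^2\to15$ in probability, deleting the cutoff $\varsigma$ from these functions changes the expectations by $o(1)$ as $N\to\infty$. The coefficient of order $1$ is additive in $W$, so we treat the two terms of $W$ separately.

Consider the cubic term. At $\theta=0$ the blocks $y$, $y'$ and $q$ are independent. Thus $\phi_0$ and $q+s$ are $O(N^{-1/2})$ in every moment. Up to $o(1)$, the coordinate $q$ therefore only multiplies the response by $(1-s)^2$. Write $y'=y^1+\ii y^2$, so that
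\[
\re\phi_0=\ip y{y^1}+\ip{p(y)}{y^2},\qquad\im\phi_0=\ip y{y^2}-\ip{p(y)}{y^1}.
\]
From now on subscripts denote time. The derivatives in $\theta$ at time $0$ are
\[
\partial_\theta y_0^1=\sum_iR_i\,y_{-i},\qquad\partial_\theta y_0^2=\sum_iR_i\,p(y_{-i}),\qquad\partial_\theta y_0=\sum_{l\ge1}J_l\big(y^1_{-l}+Dp(y_{-l})y^2_{-l}\big),
\]
where the matrices $J_l$ depend only on the block $y$, and $J_1=2I$. After averaging over $y'$, the response is
\begin{equation}\label{eq:response}
\sum_iR_i\,\E\big[\ip{y_0}{p(y_{-i})}-\ip{p(y_0)}{y_{-i}}\big]+\sum_{l\ge1}\frac{K_l}N\,\E\tr\big(J_lDp(y_{-l})-Dp(y_0)J_l\big).
\end{equation}
The second sum vanishes, because $K_l=0$ for $l\ge2$ and $Dp$ is traceless.

For the first sum, let $\xi_k$ now denote the $y$-block, so that $y_k=\xi_k+\eps\sum_jR_jp(\xi_{k-j})$ to first order. Wick's formula gives
\[
\E\,\sT[\xi_a,\xi_b,p(\xi_c)]=2K_{a-c}K_{b-c}\,\frac{(N-1)(N-2)}{N^2}.
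\]
The terms of order $0$ are odd in $\xi$ and vanish. Up to $o(1)$, the coefficients of $\eps$ in $\sum_iR_i\E\ip{y_0}{p(y_{-i})}$ and in $\sum_iR_i\E\ip{p(y_0)}{y_{-i}}$ are, respectively,
\[
\sum_{i,j}R_iR_j\big(2K_{i-j}^2+4K_{i+j}K_j\big)=218,\qquad\sum_{i,j}R_iR_j\big(2K_{i+j}^2+4K_jK_{i-j}\big)=-192 .
\]

For the quadratic term of $W$, formula~\eqref{eq:response} holds with other scalar coefficients. In that case $y$ is a centered Gaussian process and each $J_l$ is a multiple of $I$, so both sums vanish.

Altogether, $\im\chi(1)=410\eps+O(\eps^2)+o(1)$ and $\im\tilde\chi(1)=-820\eps+O(\eps^2)+o(1)$. Fix $\eps$ small.
\end{proof}

\subsection{The loss}

Let $\gamma=1-\beta=2/(\sqrt\kappa+1)$, so that $1/\kappa\le\gamma^2$. Define
\[
Q(\zeta)=(\zeta-1)(\zeta-\beta),\qquad P(\zeta)=(1+\beta)\zeta-\beta,\qquad\omega=\Omega\gamma,
\]
where $\Omega$ is a large absolute constant chosen below. Define real numbers $\lambda$ and $a>0$ by
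\begin{equation}\label{eq:tune}
\lambda-a^2\chi(e^{\ii\omega})=-\frac{Q(e^{\ii\omega})}{P(e^{\ii\omega})}=\gamma^2(\Omega^2-\ii\Omega)+O_\Omega(\gamma^3).
\end{equation}
By Lemma~\ref{lem:torque} and~\eqref{eq:chi}, this is possible for small $\gamma$. It gives $c\gamma^2\Omega\le a^2\le C\gamma^2\Omega$ and $|\lambda-\gamma^2\Omega^2|\le C\gamma^2\Omega$, with $c,C$ independent of $\Omega$.

Let $\Theta:\bC\to\bC$ be the identity multiplied by a smooth radial cutoff, so that $|\Theta|\le\theta_*$ and $\Theta(u)=u$ near $0$. Let $V$ be a smooth, radial, compactly supported function with $V(w)=\frac14|w|^4-\frac12|w|^2$ for $|w|\le C_0$. The constant $C_0$, and then a small $\varrho>0$, will be chosen depending on $\kappa$. For a rotor $u\in\bC$, set
\[
f(u,z)=\frac\lambda2|u|^2+\varrho^5V(u/\varrho^2)+\frac12|z|^2-\eps W(z)-\re\big(\overline{\Theta(au)}\,\phi(z)\big).
\]
Then $\nabla f(0)=0$ and $\norm{\nabla^3f}\le C_\kappa$.

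By~\eqref{eq:bathhess}, the $zz$-block of $\nabla^2f$ lies between $\frac{15}{16}I$ and $(1-\frac\eps2)I$. The mixed block has norm at most $Ca$. The $uu$-block is $\lambda I+O(a^2)+O_\kappa(\varrho)$. So the quadratic form of $\nabla^2f$ in the direction $(u,z)$ is at least
\[
\big(\lambda-Ca^2-O_\kappa(\varrho)\big)|u|^2+\tfrac12|z|^2 .
\]
Fix $\Omega$ so that $\lambda-Ca^2\ge2\gamma^2$. For small $\gamma$ and $\varrho$ we obtain $\kappa^{-1}I\preceq\nabla^2f\preceq I$.

Let $u_k$ be the rotor component of the query point $Y_k$. As long as the $u_k$ are small, the bath follows~\eqref{eq:bath} with $\theta_k=au_k$, and the rotor component of the gradient is
\begin{equation}\label{eq:rotorgrad}
\lambda u_k+\varrho^3\nabla V(u_k/\varrho^2)-a\phi(z_k).
\end{equation}

\subsection{The rotor}

We first solve the linear part of the averaged dynamics. From the end of the next proof onward, $C$, $\vartheta\in(0,1)$ and the constants in $O(\cdot)$ may depend on $\kappa$, but not on $\varrho$. They may increase from line to line.

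\begin{lemma}[Linear dynamics]\label{lem:linear}
Let $\kappa\ge\kappa_0$. Run Nesterov's method in $\bC$ from $u_0$, with the gradient at time $k$ equal to $\lambda u_k-a^2\sum_{l<k}\chi_{k,l}u_l+g_k$. Then
\[
e^{-\ii\omega k}u_k=c'u_0(1+\iota_k)-\sum_{j<k}(c_j+\Gamma_{k,j})\,e^{-\ii\omega j}g_j ,
\]
where $|c'|\ge\frac14$. Moreover, for some $c_\infty\in\bC$ and constants $C,\vartheta$ depending only on $\kappa$,
\[
|c_\infty|\le C,\qquad\re c_\infty\ge1/C,\qquad|\iota_k|+|c_k-c_\infty|\le C\vartheta^k,\qquad|\Gamma_{k,j}|\le C\vartheta^{k-j}.
\]
\end{lemma}
\begin{proof}
Let $D_k(u)=-a^2\sum_{l<k}(\chi_{k,l}-\chi_{k-l})u_l$. By~\eqref{eq:chi}, $|D_k(u)|\le C\gamma^2k^22^{-k}\max_{l<k}|u_l|$. For the transforms $\hat u(\zeta)=\sum_{k\ge0}u_k\zeta^{-k}$, the recursion reads
\[
\Delta\,\hat u=\zeta(\zeta-\beta)u_0-P\,(\hat D+\hat g),\qquad\Delta(\zeta)=Q(\zeta)+P(\zeta)\big(\lambda-a^2\chi(\zeta)\big).
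\]
As $\gamma\to0$, $\Delta(\zeta)/\zeta^2\to(1-1/\zeta)^2$ uniformly on $|\zeta|\ge\frac34$. By Rouch\'e's theorem, $\Delta$ has exactly two zeros there, and $|\Delta|\ge c$ on $|\zeta|=\frac34$. By~\eqref{eq:tune}, one zero is $e^{\ii\omega}$, and for bounded $x$,
\[
\gamma^{-2}\Delta(1+\gamma x)=(x-\ii\Omega)(x+1+\ii\Omega)+O(\gamma).
\]
So the other zero is $1-\gamma(1+\ii\Omega)+O(\gamma^2)$, of modulus at most $1-\gamma/2$. Move the inversion contour to $|\zeta|=\frac34$. The $k$th coefficients of $P/\Delta$ and of $\zeta(\zeta-\beta)/\Delta$ are, respectively,
\[
c_\infty e^{\ii\omega k}+O\big(\gamma^{-1}(1-\tfrac\gamma2)^k\big),\qquad\tilde c\,e^{\ii\omega k}+O\big((1-\tfrac\gamma2)^k\big),
\]
where
\[
c_\infty=\frac{1+O(\gamma)}{\gamma(1+2\ii\Omega)},\qquad\tilde c=\frac{1+\ii\Omega}{1+2\ii\Omega}+O(\gamma).
\]
This proves the lemma when $D=0$.

The feedback through $D$ has norm $O(\gamma^{-1}\cdot\gamma^2)=O(\gamma)$ on bounded sequences. So the solution generated by $u_0$ alone is $O(|u_0|)$, and the solution generated by a single $g_j$ is $O(|g_j|/\gamma)$. In both cases $D_i(u)$ decays geometrically in $i$, and in the second case it vanishes for $i\le j$. Substituting back adds $-c_\infty\sum_ie^{-\ii\omega i}D_i(u)$ to the coefficient of $e^{\ii\omega k}$, together with a geometrically decaying remainder. The added coefficient is $O(\gamma|u_0|)$ in the first case and $O_\kappa(\vartheta^j|g_j|)$ in the second.
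\end{proof}

We initialize the algorithm at $u_0=\varrho^2/c'$ and $z=0$, and choose $C_0\ge3+\sup_k|\iota_k|$. Let $u^\circ_k$ be the deterministic trajectory obtained by removing the rotor's noise and replacing $\phi(z_k)$ in~\eqref{eq:rotorgrad} by $\sM_k(au^\circ,0)$. In the rotating frame $w_k=e^{-\ii\omega k}u_k^\circ/\varrho^2$, Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:w}
w_k=1+\iota_k-\varrho\sum_{j<k}(c_j+\Gamma_{k,j})\,h_j(w),\qquad h_j(w)=(|w_j|^2-1)w_j+\varrho\,\tilde h_j(w),
\end{equation}
as long as $|w_j|\le C_0$. Here $\varrho^4e^{\ii\omega j}\tilde h_j$ is the part of $-a\sM_j(au^\circ,0)$ that is nonlinear in $u^\circ$. By Lemma~\ref{lem:memory}, $|\tilde h_j|\le C$ and $\norm{\partial\tilde h_j/\partial w_l}\le C\vartheta^{j-l}$. By~\eqref{eq:equiv}, $h_j$ commutes with rotations, so
\begin{equation}\label{eq:goldstone}
Dh_j[\ii w]=\ii h_j .
\end{equation}
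Define the slowly varying amplitude $A_k=1-\varrho\sum_{j<k}c_jh_j(w)$.

\begin{lemma}[Persistent rotation]\label{lem:orbit}
For small $\varrho$ and all $k$, we have $|A_k|=1+O(\varrho)$, $w_k=A_k+O(\varrho+\vartheta^k)$ and $h_k=O(\varrho+\vartheta^k)$.
\end{lemma}
\begin{proof}
Put $x_k=|A_k|^2-1$, so that $x_0=0$. Suppose that $|x_j|\le\frac12$ for $j\le k$. By~\eqref{eq:w} and induction, $w_j=A_j+\iota_j+O(\varrho)$ and $|w_j|\le C_0$ for $j\le k$. Hence
\[
A_{k+1}=A_k-\varrho c_\infty x_kA_k+O(\varrho^2+\varrho\vartheta^k).
\]
Since $2|A_k|^2\ge1$, this gives $|x_{k+1}|\le(1-\varrho\re c_\infty)|x_k|+C(\varrho^2+\varrho\vartheta^k)$. Iterating yields $|x_{k+1}|\le C\varrho\le\frac12$, which closes the induction.
\end{proof}

Now linearize about $u^\circ$. An additional term $e^{\ii\omega j}b_j$ in the gradient changes $u_k$, to first order, by $e^{\ii\omega k}\dot w_k$, where
\begin{equation}\label{eq:lin}
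\dot w_k=-\sum_{j<k}(c_j+\Gamma_{k,j})\big(\varrho Dh_j[\dot w]+b_j\big).
\end{equation}
Since $X_k=(Y_k+\beta X_{k-1})/(1+\beta)$, the corresponding change in the rotor component of $X_t$ is
\[
\mathcal R_t(b)=\sum_{l=0}^t\frac{\beta^l}{(1+\beta)^{l+1}}\,e^{\ii\omega(t-l)}\dot w_{t-l}.
\]
Write $\norm b_1=\sum_{k<t}|b_k|$. The next lemma shows that perturbations are amplified by at most a constant factor, and that a steady torque accumulates.

\begin{lemma}[The angle integrates]\label{lem:phase}
For small $\varrho$ the following hold.
\begin{itemize}
\item[(a)] $\max_{k\le t}|\dot w_k|\le C\norm b_1$, and hence $|\mathcal R_t(b)|\le C\norm b_1$.
\item[(b)] If $b_k=b_*A_k+O(\varrho+\vartheta^k)$ with $|b_*|\le C$, then $|\mathcal R_t(b)|\ge t\,|\im b_*|/C-C(\varrho t+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\dot A_k=-\sum_{j<k}c_j(\varrho Dh_j[\dot w]+b_j)$, and write $\dot A_k=A_k(\alpha_k+\ii\psi_k)$ with $\alpha_k,\psi_k$ real. We remove the rotation by $\psi_k$ by setting
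\[
v_k=\dot w_k-\ii\psi_kw_k,\qquad\eta_k=Dh_k[\dot w]-\ii\psi_kh_k .
\]
Equations~\eqref{eq:w},~\eqref{eq:goldstone} and~\eqref{eq:lin} give three exact identities:
\begin{align}
v_k-A_k\alpha_k&=-\ii\psi_k\iota_k-\sum_{j<k}\Gamma_{k,j}\big(\varrho\eta_j+\ii\varrho(\psi_j-\psi_k)h_j+b_j\big),\label{eq:I}\\
\eta_k&=2\re(\overline{w_k}v_k)w_k+(|w_k|^2-1)v_k+\varrho D\tilde h_k\big[(v_l+\ii(\psi_l-\psi_k)w_l)_l\big],\label{eq:II}\\
A_{k+1}\big(\alpha_{k+1}+\ii(\psi_{k+1}-\psi_k)\big)&=A_k\alpha_k-c_k(\varrho\eta_k+b_k).\label{eq:III}
\end{align}
Put
\[
\cS=\varrho\norm\alpha_1+\max_{k\le t}|\alpha_k|+\sum_{k<t}|\psi_{k+1}-\psi_k| .
\]
Since $\psi_0=0$, we have $|\psi_k|\le\cS$ and $\sum_{j<k<t}\vartheta^{k-j}|\psi_k-\psi_j|\le C\cS$. So~\eqref{eq:II} gives $\norm\eta_1\le C(\norm v_1+\cS)$, and~\eqref{eq:I} gives $\norm{v-A\alpha}_1\le C(\cS+\varrho\norm\eta_1+\norm b_1)$. For small $\varrho$ these imply $\norm{v-A\alpha}_1\le C(\cS+\norm b_1)$. Returning to~\eqref{eq:II} and using Lemma~\ref{lem:orbit}, we get $\norm{\eta-2A\alpha}_1\le C(\cS+\norm b_1)$.

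Divide~\eqref{eq:III} by $A_{k+1}=A_k(1+O(\varrho^2+\varrho\vartheta^k))$. The result is
\begin{equation}\label{eq:reduced}
\alpha_{k+1}+\ii(\psi_{k+1}-\psi_k)=(1-2\varrho c_\infty)\alpha_k-\frac{c_kb_k}{A_k}+r_k,\qquad\norm r_1\le C\varrho(\cS+\norm b_1).
\end{equation}
Since $\re c_\infty\ge1/C$, the real part of~\eqref{eq:reduced} bounds the first two terms of $\cS$ by $C(\norm b_1+\norm r_1)$. The imaginary part then gives the same bound for the third term. For small $\varrho$ it follows that $\cS\le C\norm b_1$. Thus $|\dot A_k|\le C\norm b_1$. Moreover,~\eqref{eq:lin} shows that
\begin{equation}\label{eq:slow}
|\dot w_k-\dot A_k|+|\dot A_k-\dot A_{k-1}|\le C\max_{l<k}\big(\varrho|\dot w_l|+|b_l|\big),
\end{equation}
and (a) follows.

For (b), we have $\norm b_1\le Ct$ and $\norm r_1\le C\varrho t$. Divide~\eqref{eq:reduced} by $c_\infty$, take imaginary parts, and sum over $k$. The term $2\varrho\alpha_k$ is real and drops out, leaving
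\[
\im\frac{\alpha_t+\ii\psi_t}{c_\infty}=-t\im b_*+O(\varrho t+1).
\]
So $|\dot A_t|\ge t|\im b_*|/C-C(\varrho t+1)$. By~\eqref{eq:slow} and (a), $\dot w_{t-l}=\dot A_t+O((1+l)(\varrho t+1))$. Therefore
\[
\mathcal R_t(b)=\frac{e^{\ii\omega t}\dot A_t}{1+\beta-\beta e^{-\ii\omega}}+O(\varrho t+1),
\]
and the denominator has modulus at most $3$.
\end{proof}

The changed record acts on the rotor through the forcing
\[
b_k^{\mathrm{sig}}=-ae^{-\ii\omega k}\,\partial_s\sM_k(au^\circ,0).
\]
Expand this at $\theta=0$ using Lemma~\ref{lem:memory} and~\eqref{eq:chi}. Lemma~\ref{lem:orbit} gives $w_{k-l}=A_k+O((1+l)\varrho+\vartheta^{k-l})$, so
\[
b_k^{\mathrm{sig}}=\varrho^2\big(-a^2\tilde\chi(e^{\ii\omega})A_k+O(\varrho+\vartheta^k)\big).
\]
By Lemma~\ref{lem:torque} and~\eqref{eq:chi}, $|\im\tilde\chi(e^{\ii\omega})|\ge\nu/2$ for $\kappa\ge\kappa_0$. We now fix $\varrho$ small enough, and from here on constants may depend on it. For large $t$, Lemma~\ref{lem:phase}(b) gives
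\begin{equation}\label{eq:signal}
|\mathcal R_t(b^{\mathrm{sig}})|\ge t/C .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to compare the actual run with the linearization. The argument covers both datasets, with $s=0$ for the first. Write $\phi_k(\theta,s)$ for $\phi(z_k)$ as a function of the inputs, for the realized noise of the bath.

Evaluate $\phi_k$, $\partial_s\phi_k$ and $\partial\phi_k/\partial\theta_l$ at the deterministic point $(au^\circ,0)$. By Lemma~\ref{lem:memory}, each is a $C$-Lipschitz function of the noise. By the Gaussian Poincar\'e inequality, each has variance at most $C/N$. There are $O(t^2)$ of these quantities up to time $t$. By Chebyshev's inequality, with probability at least $1-C/t^2$ all of them are within $t^2/\sqrt N$ of their means, and the rotor's own noise satisfies $|Z_k^u|\le t^2/\sqrt N$ for $k<t$.

On this event, apply Taylor's theorem to~\eqref{eq:rotorgrad}. The sequence $e^{-\ii\omega k}(u_k-u_k^\circ)$ solves~\eqref{eq:lin} with forcing $b^{\mathrm{noise}}+s\,b^{\mathrm{sig}}+E$, where
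\begin{gather*}
b_k^{\mathrm{noise}}=e^{-\ii\omega k}\big(Z_k^u-a(\phi_k-\sM_k)(au^\circ,0)\big),\\
|E_k|\le C\Big(U_k^2+\frac{t^3U_k}{\sqrt N}\Big),\qquad U_k=s+\max_{l\le k}|u_l-u_l^\circ| .
\end{gather*}
Suppose that $|E_j|\le1/\sqrt N$ for $j<k$. Since $s\le1/\sqrt N$, Lemma~\ref{lem:phase}(a) gives $U_k\le Ct^3/\sqrt N$. In particular $au_k$ stays in the region where $\Theta$ is the identity. Using $N\ge t^{14}$,
\[
|E_k|\le\frac{Ct^6}N\le\frac C{t\sqrt N}\le\frac1{\sqrt N}.
\]
By induction this holds for all $k<t$, and so $|\mathcal R_t(E)|\le C/\sqrt N$.

Let $X_t^u$ be the rotor component of the output, and let $x_t^\circ$ be its deterministic counterpart along $u^\circ$. With probability at least $1-C/t^2$,
\[
X_t^u-x_t^\circ=s\,\mathcal R_t(b^{\mathrm{sig}})+\mathcal R_t(b^{\mathrm{noise}})+O(1/\sqrt N).
\]
The middle term has mean zero. By Lemmas~\ref{lem:phase}(a) and~\ref{lem:memory}, its derivative in each $Z_l$ has norm at most $C$. The Gaussian Poincar\'e inequality therefore gives $\E|\mathcal R_t(b^{\mathrm{noise}})|^2\le Ct/N$.

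Let $s$ again take its value for the second dataset. We may assume that $Ns^2t$ exceeds a large constant, since otherwise the theorem is vacuous. Then, by~\eqref{eq:signal}, the error $O(1/\sqrt N)$ is less than $\frac s4|\mathcal R_t(b^{\mathrm{sig}})|$. Consider the test that declares the second dataset when
\[
|X_t^u-x_t^\circ|>\tfrac s2|\mathcal R_t(b^{\mathrm{sig}})| .
\]
By~\eqref{eq:signal} and Chebyshev's inequality, each of its two error probabilities is at most $C/(Ns^2t)+C/t^2$. Since $Ns^2=\min\{L^2/(n\sigma)^2,1\}$, this proves the theorem. \qed

\end{document}
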